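# Limits of Posterior Dependence Structures without Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hagar and Stevens showed that the posterior copula is asymptotically Gaussian under the Bernstein–von Mises conditions, so that many elicited dependence structures are eventually lost. We find the limit of the posterior copula without assuming identifiability, nonsingular Fisher information, consistent tests or any regularity of the prior density. For almost every true parameter, the limit is obtained by conditioning the prior on the law of the data and breaking ties with Gaussian noise. The limiting Kendall's $\tau$ is therefore the sum of a retained prior term and a Fisher information term. In smooth identifiable models we also obtain exact rates. The posterior copula is Gaussian up to an explicit term of order $n^{-1/2}$ that is free of the prior, and the prior enters only at order $n^{-1}$. Finally, we compute the limiting probability that one prior gives a more accurate posterior mode than another, which completes and corrects an earlier result.

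## 1 Introduction

### 1.1 Overview of Prior Dependence and Its Retention

A Bayesian analysis of a parameter $\theta=(\theta_1,\dots,\theta_d)$ requires beliefs about how its components vary together. Elfadaly and Garthwaite (2017) elicited such beliefs with Gaussian copulas, and Wilson (2018) did so with vines. Elicitation takes effort, so it is useful to know how much of the result survives in the posterior.

Hagar and Stevens (2023) studied this question for independent observations from a model $m(\cdot\mid\theta_0)$, with $\theta_0$ drawn from a design prior $p_D$. They assumed three conditions at every interior point of the parameter space:

1. The model is differentiable in quadratic mean (DQM), with nonsingular Fisher information $\mathcal I(\theta)$.
2. Uniformly consistent tests exist. In particular, the model is identifiable.
3. The prior has a positive density with the local regularity required by the Bernstein–von Mises theorem.

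Their Theorem 1 states that the posterior copula converges to the Gaussian copula associated with $\mathcal I(\theta_0)^{-1}$. It specifies neither a metric nor a rate. They called a prior dependence structure *chronically rejected* if its Kendall's $\tau$ values on a D-vine match none of these limits.

The three conditions exclude mixtures, factor models, latent class models and many models for coarsened data. In such models the data leave part of $\theta$ undetermined, so elicited dependence may matter a great deal.

### 1.2 Background on Copula Densities

Let $X$ have density $f$ on $\mathbb R^d$, with marginal densities $f_j$ and distribution functions $F_j$. Its copula is the law of $(F_1(X_1),\dots,F_d(X_d))$. This law has a density $c_f$, and it is unchanged by strictly increasing transformations of the coordinates.

For a correlation matrix $R$, we write $\phi_R$ for the $\mathcal N(0,R)$ density, $C^{Ga}_R$ for its copula and $c_R$ for its copula density. The standard normal distribution function is $\Phi$. Total variation distance is half the $L^1$ distance between densities.

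For $a\in L^1([0,1]^d)$, define
$$S_fa(x)=a(F_1(x_1),\dots,F_d(x_d))\prod_j f_j(x_j).$$
By a change of variables, $S_f$ is a linear isometry into $L^1(\mathbb R^d)$, and $S_fc_f=f$.

**Lemma 1.** *If densities $f_n$ converge to $f$ in $L^1$, then $S_{f_n}a\to S_fa$ for every $a\in L^1$, and $c_{f_n}\to c_f$ in $L^1$.*

**Proof of Lemma 1.** The marginal distribution functions converge uniformly, and the products of the marginal densities converge in $L^1$. This proves the first claim for continuous $a$. It extends to all $a$ because the maps are isometries. Finally, $\|c_{f_n}-c_f\|_1=\|f_n-S_{f_n}c_f\|_1\to0$. ∎

### 1.3 Recent Developments with Limiting Posteriors

The martingale argument of Doob (1949) shows that the posterior converges weakly to the prior conditioned on the law of the data. Poirier (1998), Gustafson (2005) and Moon and Schorfheide (2012) developed this description for partially identified models. It does not determine the limiting copula, because a law with marginal atoms has many copulas (Genest and Nešlehová, 2007). In an identifiable model, for instance, Doob's limit is a point mass and is compatible with every copula. Le Cam (1986) proved Bernstein–von Mises theorems that hold for almost every parameter value, and we adopt that viewpoint.

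For regular models, expansions of the posterior go back to Johnson (1970), and Kass, Tierney and Kadane (1989) used expansions to assess prior sensitivity. Durante, Pozza and Szabo (2024), Katsevich (2023) and Peiretti and Kasprzak (2026) gave refined skew corrections in total variation. These results concern the joint posterior. They do not separate the corrections that alter dependence from those absorbed by the marginals.

### 1.4 Contributions

Our main result, Theorem 1, removes conditions 2 and 3 and allows singular Fisher information. It gives one formula for the limiting copula, covering identifiable models, label switching and partial identification. We know of no earlier description of this limit in general unidentified models. In the setting of Hagar and Stevens, the formula reduces to their Gaussian copula, and convergence holds in total variation.

Section 2 proves this theorem and shows that its one regularity condition cannot be omitted. Section 3 gives exact rates and constants for smooth identifiable models. Section 4 treats the posterior mode, and Section 5 notes what remains open. Technical proofs are in the appendices.

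## 2 Retention of Prior Dependence in General Models

### 2.1 Background

Let $\Theta\subseteq\mathbb R^d$ be open. Let $m(y\mid\theta)$ be jointly measurable densities with respect to a $\sigma$-finite measure on a standard Borel space, and let $P_\theta$ be the corresponding laws. The prior has an arbitrary Lebesgue density $p$. Given independent $Y_1,\dots,Y_n\sim P_{\theta_0}$, we write $\mu_n$ for the posterior and $C_n$ for its copula.

**Condition R.** Almost every point of $\Theta$ has an open neighbourhood $O$ on which $m(\cdot\mid\theta)=q(\cdot\mid\psi(\theta))$. Here $\psi:O\to\mathbb R^r$ is continuously differentiable with derivative of rank $r$, and $q(\cdot\mid\eta)$ is DQM with nonsingular information at almost every $\eta\in\psi(O)$.

The rank $r\in\{0,\dots,d\}$, the map $\psi$ and the model $q$ may depend on $O$. Condition 1 implies Condition R, with $\psi$ the identity.

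Condition R also holds if $\Psi(\theta)=\sqrt{m(\cdot\mid\theta)}$ is continuously differentiable into $L^2$ and $\mathcal I$ has constant rank near almost every point. To see this, let $\psi$ be the projection of $\Psi$ onto the range of its derivative at such a point. Nearby, $D\psi$ and $D\Psi$ have the same kernel, so $\Psi$ factors locally through $\psi$. The rank requirement is automatic when the entries of $\mathcal I$ are real analytic.

Let $\Pi$ be the conditional law of $\theta\sim p$ given $P_\theta$, evaluated at $P_\theta=P_{\theta_0}$. It is defined for $p$-almost every $\theta_0$ and is supported on the parameters that the data cannot distinguish from $\theta_0$. We write $G_1,\dots,G_d$ for its marginal distribution functions.

### 2.2 The Limiting Posterior Copula

Draw $\vartheta\sim\Pi$. Given $\vartheta$, draw $Z\sim\mathcal N(0,\mathcal I(\vartheta)^+)$, where $+$ denotes the Moore–Penrose inverse. Let $\sigma_j(\vartheta)$ and $R_{jk}(\vartheta)$ be the standard deviations and correlations of $Z$. Put
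$$U_j=G_j(\vartheta_j-)+\{G_j(\vartheta_j)-G_j(\vartheta_j-)\}\,\Phi\!\left(Z_j/\sigma_j(\vartheta)\right).\tag{1}$$
The second term is taken to be zero unless $\vartheta_j$ is an atom of $G_j$. We show below that $\sigma_j(\vartheta)>0$ in that case. Let $C_\infty$ be the law of $U$. Formula (1) is the distributional transform (Rüschendorf, 2009), with a randomization determined by the likelihood.

**Theorem 1.** *Suppose Condition R holds, and let $p$ be any prior density. For $p$-almost every $\theta_0$, the following limits hold in $P_{\theta_0}$-probability.*

*(a) $C_\infty$ is a copula, and $\sup_u|C_n(u)-C_\infty(u)|\to0$.*

*(b) If $\mathcal I(\theta)$ is nonsingular almost everywhere, then $C_n\to C_\infty$ in total variation.*

*(c) If the model is identifiable, then $C_n\to C^{Ga}_R$ in total variation, where $R$ is the correlation matrix of $\mathcal I(\theta_0)^{-1}$.*

By dominated convergence, these limits also hold when $\theta_0$ is drawn from any design density $p_D$ that vanishes where $p$ does. Under conditions 1–3, the conclusion of (c) has no exceptional values of $\theta_0$. Indeed, the centred and scaled posterior then converges in total variation to $\mathcal N(0,\mathcal I(\theta_0)^{-1})$ (van der Vaart, 1998, Theorem 10.1), and Lemma 1 applies.

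The proof uses local coordinates. After shrinking, each neighbourhood in Condition R is the image of an open box under a $C^1$ diffeomorphism $\chi(\eta,\zeta)$ with $\psi(\chi(\eta,\zeta))=\eta$. Appendix A partitions $\Theta$, up to a null set, into Borel sets $A_1,A_2,\dots$, each assigned to one such chart. For $\theta=\chi(\eta,\zeta)\in A_k$, let $\dot\ell$ and $J$ be the score and information of $q$ at $\eta$, and set
$$v_j(\theta)=\partial_\eta\chi_j(\eta,\zeta)\,J^{-1}\dot\ell\ \in L^2(P_\theta).$$
The next two lemmas hold for $p$-almost every $\theta_0$ and are proved in Appendix A.

**Lemma 2.** *Independently of the data, draw $\vartheta=\chi(\eta,\zeta)\sim\Pi$ and then $W\sim\mathcal N(0,J^{-1})$. The total variation distance between $\mu_n$ and the conditional law, given the data, of*
$$\chi\Big(\eta+n^{-1}\textstyle\sum_iJ^{-1}\dot\ell(Y_i)+n^{-1/2}W,\ \zeta\Big)\tag{2}$$
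*tends to zero in probability. The value of (2) is arbitrary if its argument leaves the box.*

The random centring in (2) varies with $\vartheta$, so it could affect the ranks of posterior draws and prevent $C_n$ from converging. The second lemma shows that it cancels whenever it could affect a rank.

**Lemma 3.** *For $\Pi\otimes\Pi$-almost every $(\vartheta,\vartheta')$ with $\vartheta_j=\vartheta_j'$, we have $\partial_\zeta\chi_j=0$ at $\vartheta$, and $v_j(\vartheta)=v_j(\vartheta')\ne0$ in $L^2(P_{\theta_0})$.*

**Proof of Theorem 1(a).** By Lemma 2 and maximal coupling, there is a posterior draw $\theta^n$ that equals (2) with probability tending to one. Put $Z=\partial_\eta\chi\,W$ and $\mathbb G_nv=n^{-1/2}\sum_iv(Y_i)$. Differentiability of $\chi$ gives
$$\theta^n_j=\vartheta_j+n^{-1/2}\{\mathbb G_nv_j(\vartheta)+Z_j+o_P(1)\}.\tag{3}$$
Given $\vartheta$, the covariance of $Z_j$ and $Z_k$ is the inner product of $v_j(\vartheta)$ and $v_k(\vartheta)$.

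Suppose $\vartheta_j$ is an atom of $G_j$. Lemma 3 shows that $Z_j$ has positive variance and, by the chain rule, that $e_j^\top=\partial_\eta\chi_j\,D\psi$. Since $\mathcal I=D\psi^\top J\,D\psi$ and $D\psi$ has full row rank, we have $D\psi\,\mathcal I^+D\psi^\top=J^{-1}$. Hence the coordinates of $Z$ that enter (1) have the covariances prescribed by $\mathcal I(\vartheta)^+$, and we may use this $Z$ in (1).

Let $(\theta'^n,\vartheta',Z')$ be a conditionally independent copy given the data. If $\vartheta_j'\ne\vartheta_j$, the leading terms in (3) decide the order of $\theta'^n_j$ and $\theta^n_j$ with probability tending to one. If $\vartheta_j'=\vartheta_j$, the terms in $\mathbb G_n$ coincide by Lemma 3. In that case $Z_j$ and $Z_j'$ are independent centred normal variables with the same positive variance. Therefore
$$1\{\theta'^n_j\le\theta^n_j\}-1\{\vartheta'_j<\vartheta_j\}-1\{\vartheta'_j=\vartheta_j,\ Z'_j\le Z_j\}\to0\quad\text{in }L^1.$$
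Condition on the data and the unprimed variables. This gives $F_{n,j}(\theta^n_j)-U_j\to0$ in $L^1$, where $F_{n,j}$ is the $j$th marginal distribution function of $\mu_n$.

Each $F_{n,j}(\theta_j^n)$ is uniform, so each $U_j$ is uniform. Moreover, $U$ is independent of the data. For every $\delta>0$, it follows that
$$\sup_u|C_n(u)-C_\infty(u)|\le d\delta+\Pr\Big(\max_j|F_{n,j}(\theta^n_j)-U_j|>\delta\ \Big|\ Y_1,\dots,Y_n\Big)=d\delta+o_P(1).\qquad∎$$

**Proof of Theorem 1(b) and (c).** In (b) we may take every chart to be the identity. Each $A_k$ contains at most one point with law $P_{\theta_0}$ (Appendix A), so $\Pi$ is discrete and $C_\infty$ has a density. With probability tending to one, (3) holds with no remainder. By Lemma 3, $v_j(\vartheta)$ and $\sigma_j(\vartheta)$ depend on $\vartheta$ only through $\vartheta_j$.

Fix $L>0$ and finitely many atoms of $\Pi$. For each value $a$ of their $j$th coordinates, consider the window
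$$\{a+n^{-1/2}(\mathbb G_nv_j+z):|z|\le L\},$$
and map it into $(0,1)$ by (1), with $\vartheta_j=a$ and $Z_j=z$. With probability tending to one, the windows are disjoint and ordered as the values $a$ are. Their images are disjoint compact intervals in the same order. The map therefore extends to an increasing diffeomorphism from $\mathbb R$ onto $(0,1)$.

Apply these maps to the coordinates of $\mu_n$. The resulting law has a density and has copula $C_n$. It is within $\delta+o_P(1)$ of $C_\infty$ in total variation, where $\delta$ is the probability that $\vartheta$ is not a chosen atom or that $\max_j|Z_j|>L$. Since $\delta$ can be made arbitrarily small, (b) follows from Lemma 1.

In (c), identifiability forces $r=d$ in Condition R and $\Pi=\delta_{\theta_0}$. Thus (b) applies, with $U_j=\Phi(Z_j/\sigma_j)$. ∎

The theorem separates the dependence that the prior retains from the dependence that the likelihood imposes.

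**Corollary 1.** *In the setting of Theorem 1, let $\vartheta$ and $\vartheta'$ be independent draws from $\Pi$. The posterior Kendall's $\tau$ of $(\theta_j,\theta_k)$ converges in probability to*
$$E\big[\operatorname{sgn}(\vartheta_j-\vartheta_j')\operatorname{sgn}(\vartheta_k-\vartheta_k')\big]+\frac2\pi E\big[1\{\vartheta_j=\vartheta_j',\ \vartheta_k=\vartheta_k'\}\arcsin R_{jk}(\vartheta)\big].\tag{4}$$

**Proof of Corollary 1.** Kendall's $\tau$ is continuous under uniform convergence of copulas, so we evaluate it for $C_\infty$. Pairs tied in neither coordinate give the first term. Pairs tied in exactly one coordinate contribute zero, because the tie is broken by a centred normal variable. For pairs tied in both, Lemma 3 shows that $(Z_j-Z_j',Z_k-Z_k')$ is centred normal with correlation $R_{jk}(\vartheta)$. The expected product of its signs is $(2/\pi)\arcsin R_{jk}(\vartheta)$. ∎

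Smoothness and identifiability cannot replace Condition R. The following result is proved in Appendix B.

**Proposition 1.** *There is an identifiable model $Y\sim\mathcal N(f(\theta),I_2)$, with $f$ infinitely differentiable and a uniform prior on a square, that has the following property. When $\theta_0$ is drawn uniformly from a certain set of positive measure, the posterior Kendall's $\tau$ tends in probability to $-1$ along one sequence of sample sizes and to $+1$ along another.*

### 2.3 Illustration with Unidentified Models

Let $Y\sim\mathcal N((\theta_1^2,\theta_2^2),I_2)$, with a standard bivariate normal prior of correlation $\rho$. The Fisher information is diagonal and almost everywhere nonsingular. A diagnostic based on $\mathcal I^{-1}$ alone would declare every $\rho\ne0$ chronically rejected. However, $\Pi$ weights the four points $(\pm\theta_{0,1},\pm\theta_{0,2})$ in proportion to the prior density, and (4) equals
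$$\tfrac12\tanh\{\rho\,|\theta_{0,1}\theta_{0,2}|/(1-\rho^2)\}.$$
The direction of the prior dependence is retained for almost every $\theta_0$.

Next, parameterize a multinomial model by the probabilities $\theta_v$ of category $v$ given that no earlier category occurred. Suppose there are four categories and we record only whether the first occurred. Under $C_\infty$, the coordinate $U_1$ is independent of $(U_2,U_3)$, and this pair has the prior's conditional copula given $\theta_1=\theta_{0,1}$. That copula is retained in full.

Suppose instead that there are three categories and we record only whether the last occurred. Then $\Pi$ is a continuous law on a curve where $(1-\theta_1)(1-\theta_2)$ is constant. The limit is the countermonotonic copula for every prior. Thus a lack of identifiability can preserve the prior copula or erase it, and (1) determines which happens.

## 3 Rates at Which Prior Dependence Is Lost

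### 3.1 Overview

We now quantify Theorem 1(c) at a fixed $\theta_0$. Write $\ell_n$ for the log-likelihood.

**Condition S.** On a ball around $\theta_0$, $\log m(y\mid\theta)$ is three times continuously differentiable, and its derivatives of orders one to three have a square-integrable envelope under $P_{\theta_0}$. At $\theta_0$, the score has mean zero and nonsingular covariance $\mathcal I(\theta_0)=-E\nabla^2\log m(Y\mid\theta_0)$. For every $\delta>0$, almost surely,
$$\limsup_n\ \sup_{|\theta-\theta_0|\ge\delta}n^{-1}\{\ell_n(\theta)-\ell_n(\theta_0)\}<0.$$
Each prior density is positive and twice continuously differentiable near $\theta_0$.

Let $\Sigma=\mathcal I(\theta_0)^{-1}$ have standard deviations $\sigma_j$ and correlation matrix $R$, with columns $r_j$. Let $\hat\sigma_j$ and $\hat R$ be their counterparts for the inverse of $-\nabla^2\ell_n(\hat\theta)/n$, where $\hat\theta$ is the maximum likelihood estimator. Define a symmetric trilinear form by
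$$T_{jkl}=\sigma_j\sigma_k\sigma_l\,E\,\partial_j\partial_k\partial_l\log m(Y\mid\theta_0),$$
and two polynomials by
$$\kappa(z)=\frac16\Big\{T[z,z,z]-\sum_jT[r_j,r_j,r_j]\,z_j^2\,(R^{-1}z)_j\Big\},\qquad s(z)=\kappa(z)-\tfrac12\operatorname{tr}\{R\nabla^2\kappa(z)\}.$$

For two priors, put $g=\log(p_2/p_1)$, $a_j=\sigma_j\partial_jg(\theta_0)$ and $H_{jk}=\sigma_j\sigma_k\partial_j\partial_kg(\theta_0)$. Define
$$M=R\,(H+T[Ra,\cdot,\cdot])\,R,\qquad\Gamma_{jk}=M_{jk}-\tfrac12R_{jk}(M_{jj}+M_{kk}).$$
The matrix $\Gamma$ has zero diagonal.

### 3.2 Expansions of the Posterior Copula

**Theorem 2.** *Assume Condition S, and let $c_n^{(i)}$ be the posterior copula density under $p_i$. Almost surely, the following limits hold in $L^1([0,1]^d)$, with $\Phi^{-1}$ applied coordinatewise.*

*(a) $\sqrt n\,(c^{(i)}_n-c_{\hat R})\to c_R\cdot(s\circ\Phi^{-1})$ for $i=1,2$.*

*(b) $n\,(c_n^{(2)}-c_n^{(1)})\to\frac{d}{dt}c_{R+t\Gamma}\big|_{t=0}$.*

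The proof is in Appendix C. By part (a), the total variation distance from $C_n$ to $C^{Ga}_{\hat R}$ is
$$n^{-1/2}\{\tfrac12E|s(X)|+o(1)\},\qquad X\sim\mathcal N(0,R).\tag{5}$$
Since $\hat R-R=O_P(n^{-1/2})$, the rate in the theorem of Hagar and Stevens is $O_P(n^{-1/2})$.

No other Gaussian or $t$-copula improves on (5). Such copulas are invariant under $u\mapsto1-u$, so their distance from $C_n$ is at least half the distance from $C_n$ to its reflection. Because $s$ is odd, that half-distance is again (5). For a normal model with unknown mean and variance, $s(z)=(z_1^2-1)z_2/\sqrt2$, and the constant is $\sqrt{2/e}/\pi\approx0.273$.

Part (b) shows that the copula forgets the prior faster than the posterior does. When $a\ne0$, the two posteriors differ by order $n^{-1/2}$ in total variation. Their copulas differ by only $O(n^{-1})$. To leading order, any change of prior acts as a shift of the Gaussian correlations by $\Gamma/n$, whatever asymmetry or tail dependence the priors encode.

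For a vine edge $e=(j,k\mid D)$, let $\tau_e$ be the conditional Kendall's $\tau$ of $(\theta_j,\theta_k)$ given $\theta_D$, averaged over the posterior of $\theta_D$. Let $\rho_e(R)$ be the corresponding partial correlation.

**Corollary 2.** *Under Condition S, almost surely, $\tau_e^{(i)}\to(2/\pi)\arcsin\rho_e(R)$ and*
$$n\,(\tau_e^{(2)}-\tau_e^{(1)})\to\frac2\pi\,\frac d{dt}\arcsin\rho_e(R+t\Gamma)\Big|_{t=0}.$$

**Proof of Corollary 2.** We have $\tau_e=\int\beta(w_{u_D})\,du_D$, where $w_{u_D}$ is the section at $u_D$ of the density of $(U_j,U_k,U_D)$, and
$$\beta(w)=\frac{\iint\operatorname{sgn}(u_1-u_1')\operatorname{sgn}(u_2-u_2')\,w(u)w(u')\,du\,du'}{\int w}.$$
The functional $\beta$ is continuously differentiable on $L^1$ wherever $\int w>0$. Its derivative has norm at most 3 at nonnegative $w$. Hence $\tau_e$ is Lipschitz in the copula density, which gives the first claim.

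Every subsequence has a further subsequence along which the limits in Theorem 2 hold for almost every section. Dominated convergence, with a dominating sequence that converges in $L^1$, shows that $n(\tau_e^{(2)}-\tau_e^{(1)})$ tends to the integral of the derivative of $\beta$ in the direction given by Theorem 2(b). The pair $(c_R,c_{R+\Gamma/n})$ gives the same integral, which identifies the limit. ∎

### 3.3 Illustration with the Multinomial Model

When all categories are recorded, the multinomial log-likelihood is a sum of functions of single coordinates $\theta_v$. Thus $R=I$, $T$ is diagonal and $\sigma_v^2=\theta_v(1-\theta_v)/\prod_{t<v}(1-\theta_t)$. Take $p_2=p$, and let $p_1$ be uniform, so that $c_n^{(1)}\equiv1$. Corollary 2 gives
$$n\,\tau_{jk\mid D}\to\frac2\pi\,\sigma_j\sigma_k\,\partial_j\partial_k\log p(\theta_0).\tag{6}$$
The feature of the prior that survives at this order is its local dependence function, in the sense of Holland and Wang (1987).

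Hagar and Stevens joined $\mathrm{Beta}(20,40)$ and $\mathrm{Beta}(30,30)$ marginals by a Gaussian copula with $\rho=-0.9$. At the prior mean $(1/3,1/2)$, we have $\sigma_1\sigma_2=12^{-1/2}$, and the derivatives of $\Phi^{-1}\circ F_j$ are about $16.36$ and $15.43$. The mixed derivative in (6) is their product times $\rho/(1-\rho^2)$, so $\tau\approx-220/n$. The medians in their simulation were $-0.0214$ at $n=10^4$ and $-0.0022$ at $n=10^5$.

## 4 Impact of the Prior Copula on the Posterior Mode

### 4.1 Comparison of Posterior Modes

Let $\tilde\theta^{(i)}$ be the posterior mode under $p_i$, and put $\mathcal D_i=|\tilde\theta^{(i)}-\theta_0|$. For priors with common marginals, Theorem 2 of Hagar and Stevens states that $\Pr(\mathcal D_2\le\mathcal D_1)$ tends to $1/2$ if $\nabla g(\theta_0)\ne0$, and to $1$ if $\theta_0$ is a local maximum of $g$. Saddle points were left open. The next result covers all stationary points of finite order and does not require common marginals.

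**Theorem 3.** *Assume Condition S and that both modes are consistent. Suppose $g$ is $C^k$ near $\theta_0$, and that the first nonzero term in the Taylor expansion of $g(\theta_0+z)-g(\theta_0)$ is a homogeneous polynomial $g_k$ of degree $k$. With $Z\sim\mathcal N(0,\Sigma)$,*
$$n^{1+k/2}(\mathcal D_2^2-\mathcal D_1^2)\Rightarrow2Z^\top\Sigma\nabla g_k(Z),\qquad\Pr(\mathcal D_2\le\mathcal D_1)\to\Pr\{Z^\top\Sigma\nabla g_k(Z)<0\}.$$
*The limiting probability is $1/2$ for odd $k$. For $k=2$, it is $\Pr(Z^\top\Sigma BZ<0)$ with $B=\nabla^2g(\theta_0)$, and it equals $1$ if and only if $\Sigma B+B\Sigma$ is negative semidefinite.*

**Proof of Theorem 3.** The gradient of the first log-posterior is zero at $\tilde\theta^{(1)}$ and equals $-\nabla g(\tilde\theta^{(2)})$ at $\tilde\theta^{(2)}$. Integrating its Hessian between these points gives
$$\tilde\theta^{(2)}-\tilde\theta^{(1)}=n^{-1}\{\Sigma+o_P(1)\}\nabla g(\tilde\theta^{(2)}).$$
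The same argument shows that each mode is within $O_P(n^{-1})$ of $\hat\theta$. Thus both vectors $\sqrt n(\tilde\theta^{(i)}-\theta_0)$ converge jointly to the same $Z$, and $n^{(k-1)/2}\nabla g(\tilde\theta^{(2)})$ converges with them to $\nabla g_k(Z)$. The first claim follows from
$$\mathcal D_2^2-\mathcal D_1^2=(\tilde\theta^{(2)}-\tilde\theta^{(1)})^\top(\tilde\theta^{(2)}+\tilde\theta^{(1)}-2\theta_0).$$

In an orthonormal eigenbasis of $\Sigma$, the operator $z^\top\Sigma\nabla$ multiplies each nonconstant monomial by a positive number. The limit is therefore a nonzero polynomial in $Z$ and has no atom at zero. This gives the limiting probability. The last statements hold because the polynomial is odd for odd $k$ and is a quadratic form for $k=2$. ∎

### 4.2 Practical Implications and Connections to Other Work

Hagar and Stevens simulated a saddle point of the $t_4$-copula with identity correlation matrix, in a model where $\Sigma$ is a multiple of $I_2$. In $t_4$-quantile coordinates, the log-density of this copula is a constant plus
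$$-3\log(4+x^2+y^2)+\tfrac52\log(4+x^2)+\tfrac52\log(4+y^2).$$
Its Hessian at the saddle point $(1,1)$ has eigenvalues $4/15$ and $-6/15$, and $B$ is a positive multiple of this Hessian. Theorem 3 gives the limit $(2/\pi)\arctan\sqrt{3/2}\approx0.564$. Their estimate was $0.563$.

Theorem 3 also shows that their statement about local maxima needs an additional hypothesis. Let $N$ be upper triangular, with ones above the diagonal and small distinct positive entries on it. Diagonalize it as $N=V\Lambda V^{-1}$, and set
$$\Sigma=VV^\top,\qquad B=-\Sigma^{-1/2}V^{-\top}\Lambda V^{-1}\Sigma^{-1/2}.$$
Then $B$ is negative definite. Writing $Z=\Sigma^{1/2}W$ gives $Z^\top\Sigma BZ=-W^\top NW$. As the diagonal of $N$ tends to zero, the limiting probability tends to
$$\Pr\Big(\sum_{i<j}W_iW_j>0\Big)=\Pr(|t_{d-1}|>1).$$
For $d=3$, this is $1-1/\sqrt3\approx0.423$.

This example can be realized with copula priors. Take the model $\mathcal N(\theta,\Sigma)$ with $\theta_0=0$ and standard normal prior marginals, and put $u_0=(\frac12,\dots,\frac12)$. Let $b$ be smooth, supported within distance $1/10$ of $u_0$, and equal to $(u-u_0)^\top B(u-u_0)$ near $u_0$. Set
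$$c_1\equiv1,\qquad c_2(u)=1+\epsilon\sum_{\omega\in\{0,1\}^d}(-1)^{\omega_1+\dots+\omega_d}\,b(u-\omega/4).$$
The sum integrates to zero in each coordinate, so $c_2$ is a positive copula density for small $\epsilon>0$. The Hessian of $g$ at $\theta_0$ is a positive multiple of $B$. Hence $c_2/c_1$ can have a strict local maximum at the truth while $c_2$ gives the *less* accurate mode in most large samples.

The criterion used here is Pitman closeness. Ghosh, Sen and Mukerjee (1994) and Ghosh, Mukerjee and Sen (1996) developed its second-order theory for efficient estimators. Our example supports the advice of Hagar and Stevens against choosing a prior copula in order to improve point estimates.

## 5 Discussion

The Gaussian limit behind chronic rejection is the special case of (1) in which $\Pi$ is a point mass. In general, prior dependence is retained through $\Pi$, and the Fisher information only breaks the ties that $\Pi$ leaves. For large samples, elicitation should therefore focus on the relative plausibility of parameters that give the same law for the data. In smooth identifiable models, Theorem 2 measures the small effect that remains.

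Theorem 1 excludes a null set of parameters. This set can contain singular points of the kind studied by Watanabe (2009), where we have not determined the limit. With singular information we prove only uniform convergence, which does not in general control conditional copulas (Mroz, Fuchs and Trutschnig, 2021). Rates in unidentified models also remain open.

## Supplementary Material

### Appendix A: Proofs of Lemmas 2 and 3

**The partition.** Countably many charts cover $\Theta$ up to a null set. Fix one, and write $Q_\eta$ for the law with density $q_\eta=q(\cdot\mid\eta)$. Call $\eta$ *regular* if $q$ is DQM there with nonsingular information. When $r=0$ or $r=d$, the absent coordinate ranges over a single point of unit mass.

At a regular $\eta$, the gradient of $Q_\eta(F)$ is $\int_F\dot\ell\,dQ_\eta$. As $F$ ranges over a fixed countable generating algebra, these vectors span $\mathbb R^r$. Otherwise a nontrivial linear combination of the scores would vanish almost surely. Hence there is a vector $t$ of $r$ indicators from this algebra whose mean $Q_\eta t$ has invertible derivative at $\eta$. For some integer $N$, all $\eta'$ in the box within distance $1/N$ of $\eta$ then satisfy
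$$|\eta'-\eta|\le N|Q_{\eta'}t-Q_\eta t|,\qquad\|\sqrt{q_{\eta'}}-\sqrt{q_\eta}\|_2\le N|\eta'-\eta|.\tag{A.1}$$

For given $(t,N)$, the set of $\eta$ with this property is Lebesgue measurable, because its complement is the projection of a Borel set. Cut it into sets of diameter less than $1/N$ and discard null sets. This covers almost every $\eta$ by countably many Borel sets $E$ of regular points, on each of which (A.1) holds for all pairs. Since total variation is bounded by $\|\sqrt{q_{\eta'}}-\sqrt{q_\eta}\|_2$, the map $\eta\mapsto\sqrt{q_\eta}$ is bi-Lipschitz on $E$. We obtain $A_1,A_2,\dots$ by making the sets $\{\chi(\eta,\zeta):\eta\in E\}$, over all charts, disjoint. Such decompositions, and the density-point argument below, are standard tools of geometric measure theory (Federer, 1969).

Let $w_k(\eta,\zeta)$ be the density in chart coordinates of the prior restricted to $A_k$, extended by zero. Put $\bar w_k(\eta)=\int w_k(\eta,\zeta)\,d\zeta$. For $p$-almost every $\theta_0$, we have $\sum_k\Pi(A_k)=1$, and the following hold for each $k$ with $\Pi(A_k)>0$.

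- **(i)** There is a unique $\eta_k$ in the associated set $E$ with $Q_{\eta_k}=P_{\theta_0}$. The law $\Pi(\cdot\mid A_k)$ is that of $\chi(\eta_k,\zeta)$, where $\zeta$ has density $w_k(\eta_k,\cdot)/\bar w_k(\eta_k)$ and $0<\bar w_k(\eta_k)<\infty$. This holds because $\eta$ and $P_\theta$ determine each other measurably on $A_k$.
- **(ii)** The point $\eta_k$ is a Lebesgue point of the $L^1(d\zeta)$-valued map $\eta\mapsto w_k(\eta,\cdot)$. Almost every $\eta$ has this property, by the differentiation theorem in separable Banach spaces.
- **(iii)** Almost surely, $\mu_n(A_k)\to\Pi(A_k)$. This is Doob's argument. The martingale $\mu_n(A_k)$ converges to the probability of $A_k$ given the infinite sample. That sample determines $P_\theta$ and is conditionally independent of $\theta$ given $P_\theta$.

**Proof of Lemma 2.** Fix such a $k$. Put $\Delta_n=\mathbb G_n\dot\ell$ and
$$\Lambda_n(h)=\prod_i\frac{q(Y_i\mid\eta_k+h/\sqrt n)}{q(Y_i\mid\eta_k)},\qquad\tilde\Lambda_n(h)=\exp(h^\top\Delta_n-h^\top Jh/2),$$
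with $\Lambda_n=0$ outside the box. We claim that
$$\iint\big|\Lambda_n(h)\,w_k(\eta_k+h/\sqrt n,\zeta)-\tilde\Lambda_n(h)\,w_k(\eta_k,\zeta)\big|\,d\zeta\,dh\to0\tag{A.2}$$
in probability. For $r=0$ there is nothing to prove.

Consider first $|h|\le L$. Since $E\Lambda_n(h)\le1$, property (ii) lets us replace $w_k(\eta_k+h/\sqrt n,\cdot)$ by $w_k(\eta_k,\cdot)$ at a cost whose mean tends to zero. For fixed $h$, DQM gives $\log\Lambda_n(h)-\log\tilde\Lambda_n(h)\to0$ in probability (van der Vaart, 1998, Theorem 7.2). The variables $\Lambda_n(h)$ have means at most one and converge in law to a variable with mean one, so they are uniformly integrable. Hence, for every $L'$,
$$E\big[|\Lambda_n(h)-\tilde\Lambda_n(h)|\,1\{|\Delta_n|\le L'\}\big]\to0.$$
These expectations are bounded on $|h|\le L$. Dominated convergence and tightness of $\Delta_n$ dispose of this region.

For $|h|>L$, let $\bar t_n$ be the sample mean of $t$, and let $\Omega_n$ be the event $|\bar t_n-Q_{\eta_k}t|\le L/(2N\sqrt n)$. Chebyshev's inequality gives $\Pr(\Omega_n^c)\le rN^2/L^2$. If $\eta=\eta_k+h/\sqrt n$ lies in $E$, then (A.1) shows that $|\bar t_n-Q_\eta t|\ge|h|/(2N\sqrt n)$ on $\Omega_n$. By Hoeffding's inequality,
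$$E[\Lambda_n(h)1_{\Omega_n}]\le Q_\eta^n(\Omega_n)\le2r\,e^{-|h|^2/(2rN^2)}.$$
The function $\bar w_k$ vanishes off $E$, and its Gaussian averages converge at the Lebesgue point $\eta_k$. Therefore
$$\limsup_nE\Big[1_{\Omega_n}\int_{|h|>L}\Lambda_n(h)\,\bar w_k(\eta_k+h/\sqrt n)\,dh\Big]\le2r\,\bar w_k(\eta_k)\int_{|h|>L}e^{-|h|^2/(2rN^2)}dh.$$
The right side tends to zero as $L\to\infty$. The tail integral of $\tilde\Lambda_n$ is also small in probability, because $\Delta_n$ is tight. This proves (A.2).

The first function in (A.2) is proportional to the posterior density of $(h,\zeta)$ given $A_k$. The second has integral bounded below by a positive constant. After normalization, it is the density of independent $h\sim\mathcal N(J^{-1}\Delta_n,J^{-1})$ and $\zeta$ as in (i). This proves the lemma conditionally on $A_k$. We combine finitely many values of $k$ using (iii), and then let their total $\Pi$-mass tend to one. ∎

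**Proof of Lemma 3.** Draw $\theta_0\sim p$, and then draw $\vartheta$ and $\vartheta'$ independently from $\Pi$. By Fubini's theorem, it suffices to prove the claim almost surely on each event $\{\vartheta\in A_k,\vartheta'\in A_l\}$. Primes refer to the chart of $A_l$.

On this event $Q_\eta=Q'_{\eta'}$. The two bi-Lipschitz parameterizations therefore give $\eta'=\iota(\eta)$, where $\iota$ is a Lipschitz map on a Borel set. The draw $\vartheta$ has marginal density $p$, and by (i) the coordinate $\zeta'$ has a conditional density given $\vartheta$. Thus the law of $(\eta,\zeta,\zeta')$ on this event is absolutely continuous. A tie means that this triple lies in
$$\mathcal T=\{(\eta,\zeta,\zeta'):\chi_j(\eta,\zeta)=\chi'_j(\iota(\eta),\zeta')\}.$$
At almost every point of $\mathcal T$, the coordinates $\eta$ and $\zeta$ are density points of the respective sections of $\mathcal T$. Fix such a point.

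The function $\chi_j(\eta,\cdot)$ is constant on a set having density one at $\zeta$, so $\partial_\zeta\chi_j=0$. Since $\chi$ is a diffeomorphism, $\partial_\eta\chi_j\ne0$, and hence $v_j(\vartheta)\ne0$.

Let $u\in\mathbb R^r$. The $\eta$-section contains points $\eta_m=\eta+\delta_m(u+o(1))$ with $\delta_m\downarrow0$. Because $\iota$ is Lipschitz, we have $\iota(\eta_m)=\eta'+\delta_m(u'+o(1))$ along a subsequence, for some $u'$. Along this subsequence, differentiate the identities
$$\sqrt{q_{\eta_m}}=\sqrt{q'_{\iota(\eta_m)}},\qquad\chi_j(\eta_m,\zeta)=\chi_j'(\iota(\eta_m),\zeta').$$
This gives $u^\top\dot\ell=u'^\top\dot\ell'$ in $L^2(P_{\theta_0})$ and $\partial_\eta\chi_j\,u=\partial_{\eta'}\chi'_j\,u'$.

The first equality shows that the span of $\dot\ell$ lies in the span of $\dot\ell'$. By symmetry, the two spans are almost surely equal. The second equality says that $v_j(\vartheta)$ and $v_j(\vartheta')$ have the same inner product with $u^\top\dot\ell$. Both lie in the common span and $u$ is arbitrary, so they coincide. ∎

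### Appendix B: Proof of Proposition 1

Put $x_1=\theta_1+\theta_2$ and $x_2=\theta_1-\theta_2$, and let $\Theta=\{\theta:x\in(0,1)^2\}$. Let $K=\bigcap_kK_k\subset[0,1]$ be a Cantor set of positive measure. Here the nested sets $K_k$ consist of $2^k$ disjoint closed intervals of length $l_k$, with $l_{k+1}<l_k/2$. Let $b_k$ be a smooth nondecreasing function on $[0,1]$ whose derivative vanishes exactly on $K_k$. For positive numbers $\epsilon_m$, define
$$f_1=\sum_{m\text{ odd}}\epsilon_mb_{m^2}(x_1),\qquad f_2=\sum_{m\text{ even}}\epsilon_mb_{m^2}(x_2).$$
If $\epsilon_m$ decreases fast enough, then $f$ is smooth. Both components are strictly increasing because $K$ is nowhere dense, so the model is identifiable.

Truncate the sums at $m\ge2$, and suppose the true $x$ lies in $K^2$. The parameters with the true law form a rectangle in the $x$-plane with sides $l_{m^2}$ and $l_{(m-1)^2}$. By Doob's argument, the posterior converges in total variation to the uniform law on this rectangle. Let $t_m$ be Kendall's $\tau$ of $(\theta_1,\theta_2)$ under that law. Two points are concordant exactly when $|x_1-x_1'|>|x_2-x_2'|$, and $l_{m^2}/l_{(m-1)^2}\to0$. Hence $t_m\to-1$ along odd $m$ and $t_m\to1$ along even $m$.

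Now choose the constants inductively, with the true $x$ uniform on $K^2$. Given $\epsilon_1,\dots,\epsilon_m$, take $n_m>n_{m-1}$ such that $\Pr(|\tau_{n_m}-t_m|>1/m)<1/m$ in the truncated model.

For fixed $n$, the joint law of the parameter and data is continuous in total variation as $f$ varies in the uniform norm. If two joint laws are within $\delta$, their posteriors are within $2\delta$ on average, and $\tau$ is Lipschitz in total variation. Conditioning on $K^2$ costs only a fixed factor. We can therefore require all later $\epsilon_i$ to be so small that $\Pr(|\tau_{n_m}-t_m|>2/m)<2/m$ in the full model. The odd and even terms of $(n_m)$ are the required sequences. ∎

### Appendix C: Proof of Theorem 2

We first bound the effect of replacing the marginals of a density while keeping its copula.

**Lemma 4.** *Let the density $f$ be positive and $C^1$ on a compact box and zero elsewhere. Put $L_j(x)=E_f[\,|\partial_j\log f|\mid X_j=x]$ on the $j$th side of the box, and $L_j=0$ outside it. For every density $\tilde f$,*
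$$\|S_{\tilde f}c_f-f\|_1\le\sum_j\Big\{\|\tilde f_j-f_j\|_1+2\int L_j\,|\tilde F_j-F_j|\Big\}.$$

**Proof of Lemma 4.** Replace the marginals one at a time. Applying the same coordinate maps to two laws cannot increase their distance, so it suffices to treat the replacement of the $j$th marginal of $f$ alone.

Let $k_x$ be the conditional density of the other coordinates given $X_j=x$, extended as a constant in $x$ beyond the box. Differentiation gives $\|\partial_xk_x\|_1\le2L_j(x)$. The original density is $f_j(x)k_x$, and the new one is $\tilde f_j(x)k_{F_j^{-1}(\tilde F_j(x))}$. Their distance is at most
$$\|\tilde f_j-f_j\|_1+\int_0^1\Big|\int_{F_j^{-1}(u)}^{\tilde F_j^{-1}(u)}2L_j(x)\,dx\Big|\,du.$$
By Fubini's theorem, the last term equals $2\int L_j|\tilde F_j-F_j|$. ∎

**Lemma 5.** *Let $\varepsilon_n$ be $n^{-1/2}$ or $n^{-1}$, and let $R_n\to R$ be correlation matrices with $R$ nonsingular. Let the densities $f_n$ and $\tilde f_n$ have mass $O(n^{-2})$ outside $B_n=[-\log n,\log n]^d$. Suppose $f_n$ is $C^1$ on $B_n$ and that, uniformly on $B_n$,*
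$$f_n/\phi_{R_n}\to1,\qquad|\nabla\log f_n(z)|=O(1+|z|),$$
$$\log(\tilde f_n/f_n)(z)=\gamma_n+\varepsilon_n\{h(z)+o(1)(1+|z|^6)\}.$$
*Here $\gamma_n$ is a constant, and $h$ is a polynomial with $E[h(X)\mid X_j]=0$ for every $j$ when $X\sim\mathcal N(0,R)$. Then $(c_{\tilde f_n}-c_{f_n})/\varepsilon_n\to c_R\cdot(h\circ\Phi^{-1})$ in $L^1$.*

**Proof of Lemma 5.** Let $f_n^\circ$ and $\tilde f_n^\circ$ be the normalized restrictions to $B_n$. Exponentiating and integrating the last hypothesis gives $\gamma_n=o(\varepsilon_n)$, because $Eh(X)=0$. Consequently,
$$\int(1+|z|^2)\,|\tilde f_n^\circ-f_n^\circ-\varepsilon_nh\phi_R|=o(\varepsilon_n).\tag{C.1}$$
The marginals of $h\phi_R$ vanish, so $\int(1+x^2)|\tilde f^\circ_{n,j}-f^\circ_{n,j}|=o(\varepsilon_n)$. Integrating the tails gives $\int(1+|x|)|\tilde F^\circ_{n,j}-F^\circ_{n,j}|=o(\varepsilon_n)$.

The off-diagonal entries of $R_n$ stay away from $\pm1$. Under $\phi_{R_n}$, the conditional probability of $B_n$ given $X_j=x$ therefore tends to one uniformly in $|x|\le\log n$. It follows that $L_j(x)=O(1+|x|)$ for $f_n^\circ$.

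Apply Lemma 4 to the pairs $(f_n^\circ,\tilde f_n)$ and $(f_n^\circ,f_n)$. Truncation contributes $O(n^{-2}\log^2n)$ to each bound, so
$$\|S_{\tilde f_n}c_{f_n^\circ}-f_n^\circ\|_1=o(\varepsilon_n),\qquad\|c_{f_n}-c_{f_n^\circ}\|_1=\|f_n-S_{f_n}c_{f_n^\circ}\|_1=o(\varepsilon_n).$$
Together with (C.1), these give $S_{\tilde f_n}(c_{\tilde f_n}-c_{f_n})/\varepsilon_n\to h\phi_R$. By Lemma 1, $S_{\tilde f_n}\{c_R\cdot(h\circ\Phi^{-1})\}$ has the same limit. The result follows because $S_{\tilde f_n}$ is an isometry. ∎

**The standardized posterior.** We work on an event of probability one on which the separation in Condition S holds and the first three derivatives of $\ell_n/n$ converge uniformly near $\theta_0$. Put $x_j=\sqrt n(\theta_j-\hat\theta_j)/\hat\sigma_j$, and let $\pi_n$ be the posterior density of $x$ under $p_1$.

For some $c,\delta>0$ and all large $n$,
$$\ell_n(\theta)-\ell_n(\hat\theta)\le-cn\min(|\theta-\hat\theta|^2,\delta^2),\qquad\int e^{\ell_n-\ell_n(\hat\theta)}p_i\ge cn^{-d/2}.$$
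Hence both posteriors put mass $O(n^{-2})$ outside $\frac12B_n$. On $2B_n$, Taylor's theorem gives, uniformly,
$$\nabla\log\pi_n(x)=-\hat R^{-1}x+n^{-1/2}\{\alpha+\tfrac12T[x,x,\cdot]+o(1)(1+|x|^2)\},\tag{C.2}$$
where $\alpha_j=\sigma_j\partial_j\log p_1(\theta_0)$. In particular, $\pi_n/\phi_{\hat R}\to1$ uniformly on $B_n$, and $|\nabla\log\pi_n|=O(1+|x|)$ there.

**Proof of Theorem 2(a).** By symmetry we may take $i=1$. We remove the marginal skewness by a substitution of Cornish–Fisher type:
$$x_j=z_j+n^{-1/2}(b_j+\lambda_jz_j^2),\qquad\lambda_j=T[r_j,r_j,r_j]/6.$$
We use it for $|z_j|\le\log n$ and continue it with slope one outside this interval. It is strictly increasing for large $n$, so it preserves the copula. Let $\tilde f_n$ be the posterior density of $z$. Integrating (C.2) and including the Jacobian gives, on $B_n$,
$$\log(\tilde f_n/\phi_{\hat R})(z)=\text{const}+n^{-1/2}\{\kappa(z)+(\alpha+2\lambda-R^{-1}b)^\top z+o(1)(1+|z|^6)\}.$$
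Choose $b$ so that the linear term equals $-\frac12\operatorname{tr}\{R\nabla^2\kappa(z)\}$. The polynomial in braces is then $s$.

Gaussian integration by parts shows that $s(X)$ is orthogonal to all polynomials of degree at most two when $X\sim\mathcal N(0,R)$. Hence $E[s(X)\mid X_j]$ is a multiple of $X_j^3-3X_j$. Its leading coefficient is $\kappa(r_j)$, which is zero because $R^{-1}r_j=e_j$ and $R_{jj}=1$. Lemma 5 applies with $f_n=\phi_{\hat R}$ and $h=s$. ∎

**Proof of Theorem 2(b).** Put $\hat a_j=\hat\sigma_j\partial_jg(\hat\theta)$, and let $D$ be the diagonal part of $M$. Under the second posterior, substitute
$$x=y+n^{-1/2}\hat R\hat a,\qquad y=\{I+D/(2n)\}z.$$
This preserves the copula. The density $\tilde f_n(z)$ of $z$ is proportional to $\pi_n(x)e^{g(\theta)}$.

By (C.2) and Taylor's theorem, the following hold on $B_n$, up to additive constants and uniform errors $o(n^{-1})(1+|z|^6)$:
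$$\begin{aligned}\log\pi_n(x)-\log\pi_n(y)&=-n^{-1/2}\hat a^\top y+T[Ra,z,z]/(2n),\\ g(\theta)&=n^{-1/2}\hat a^\top y+z^\top Hz/(2n),\\ \log\pi_n(y)-\log\pi_n(z)&=-z^\top R^{-1}Dz/(2n).\end{aligned}$$
The terms of order $n^{-1/2}$ cancel. Since $\Gamma=M-\frac12(DR+RD)$, the sum is $z^\top R^{-1}\Gamma R^{-1}z/(2n)$. Thus $\log(\tilde f_n/\pi_n)$ has the form required in Lemma 5, with $\varepsilon_n=n^{-1}$ and
$$h(z)=\tfrac12\{z^\top R^{-1}\Gamma R^{-1}z-\operatorname{tr}(R^{-1}\Gamma)\}=\frac d{dt}\log\phi_{R+t\Gamma}(z)\Big|_{t=0}.$$
Because $\Gamma$ has zero diagonal, the marginals of $\phi_{R+t\Gamma}$ do not depend on $t$, so $E[h(X)\mid X_j]=0$. Lemma 5 with $f_n=\pi_n$ gives the limit $c_R\cdot(h\circ\Phi^{-1})=\frac d{dt}c_{R+t\Gamma}|_{t=0}$. ∎
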